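\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{To Regulate Human-in-the-loop Learning in Jam-prone Congestion Games: Tight Price of Anarchy With and Without a Constant Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Navigation platforms learn road conditions from the same selfish users who congest the roads. For a parallel network with one safe path and $N$ risky paths, Li and Duan state that selective information disclosure (SID) has price of anarchy (PoA) at most $1/(1-\rho^{1/\lambda}/2)\le 2$, where $\rho$ is the discount factor and $\lambda$ the arrival probability. We first show that the PoA of SID is infinite for every $\rho$ and $\lambda$. We then find the best possible guarantee for jam-prone networks, in which the expected latency of an unattended risky path outgrows the discounting. We assume risk-neutral Bayesian users who cannot tell the statistically identical risky paths apart and whose prior on their arrival slot $t$ is proportional to $\rho^t$. Let $\delta\in(0,1]$ be the share of the cost of all-safe routing that is caused by the users' own traffic. The optimal PoA of information mechanisms is exactly $1/(1-\delta)$. If the platform may also post one constant delay on the safe path, counted in full in the social cost, the optimal PoA is exactly $1/(1-\delta/4)\le 4/3$. Both upper bounds hold for all $N$, $\rho$ and $\lambda$ and use no payments. Without jam-proneness, we show that no constant bound is possible under exact Bayesian latency estimates, even with constant delays, and we give a parameter-dependent bound for all two-path networks.
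\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{elfish} routing wastes road capacity, and the price of anarchy (PoA) is the usual measure of this waste \cite{RT}. Crowdsourcing platforms such as Waze add a second source of loss. They learn about a road only when somebody drives on it, and a driver has no reason to explore for those who come later. Since these platforms rarely handle payments, one would like to steer users by non-monetary means.

When costs are exogenous, recommendations can induce exploration \cite{KMP}. Li, Courcoubetis and Duan \cite{LCD} even implement the social optimum on two paths by comparing it with the policy that always takes the safe path. Congestion breaks this comparison: a safe path that is seldom recommended becomes empty, and an empty path attracts deviations.

The closest work to ours is that of Li and Duan \cite{LD23,LD25}, whose network model we adopt. They propose selective information disclosure (SID), and their main result \cite[Theorem~1]{LD25} reads
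\begin{equation}\label{eq:old}
\text{PoA}^{(\text{SID})}\le\frac{1}{1-\rho^{1/\lambda}/2}\le 2 .
\end{equation}
Its proof evaluates one family of instances and takes that family to be the worst case. Related papers state a bound of $5/4$ for a model with many simultaneous arrivals \cite{LD24}, and a bound of $2$ for a queueing model with side payments, where they argue that information alone fails \cite{LDS}. Neither covers the model of \cite{LD25}.

Our question is what a non-monetary mechanism can guarantee in this model. Besides recommendations, we consider one further instrument: a public delay that never changes, such as a fixed metering light. Its whole burden is added to the social cost, as Cole, Dodis and Roughgarden \cite{CDR} do for taxes in static routing. Signals have been combined with tolls in one-shot games in \cite{FBM}.

Our contributions are as follows. Except for the first, they concern risk-neutral Bayesian users whose prior on their arrival slot matches the discounting and who regard the risky paths as exchangeable (Section~\ref{sec:form}).
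\begin{itemize}
\item \emph{Failure of the SID bound:} In Section~\ref{sec:poa}, we prove that SID has infinite PoA for every $\rho$ and $\lambda$, under the user behavior assumed in \cite{LD25}.
\item \emph{Optimal PoA of information mechanisms:} For jam-prone networks (Definition~\ref{def:jam}), Sections~\ref{sec:poa} and~\ref{sec:jbr} show that the best PoA is exactly $1/(1-\delta)$, with $\delta$ given in (\ref{eq:delta}). The key step reduces all $N(N+1)$ incentive constraints to one inequality.
\item \emph{PoA at most $4/3$ with one constant delay:} For the same networks, Section~\ref{sec:jbr} obtains $1/(1-\delta/4)\le4/3$ and proves that no mechanism with constant delays has a better worst case. This is below (\ref{eq:old}) for all initial latencies when $\rho^{1/\lambda}>1/2$.
\item \emph{Networks that are not jam-prone:} In Section~\ref{sec:ext}, we show that under exact Bayesian estimates no constant bound survives, even with constant delays. We also bound the PoA of an information mechanism on every two-path network.
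\end{itemize}
The constant $4/3$ thus needs both an instrument that SID does not use and a condition on the network. Our lower bounds show that neither can simply be dropped.

\section{System Model}\label{sec:model}
\subsection{Dynamic Congestion Model}
There are parallel paths $0,1,\dots,N$. In each slot $t=0,1,\dots$ a user arrives independently with probability $\lambda\in(0,1]$. We write $s(t)\in\{0,1\}$ for the arrival indicator and $\pi(t)$ for the chosen path, with $\pi(t)=\emptyset$ if nobody arrives. From given nonnegative initial values, the latencies evolve as
\begin{equation}\label{eq:dyn}
\ell_i(t+1)=\alpha_i(t)\ell_i(t)+\Delta\,\one\{\pi(t)=i\},\qquad\Delta>0 .
\end{equation}
Path $0$ is safe, with $\alpha_0(t)=\alpha$. We put $z=\ell_0(0)$ and note that $\ell_0(t)\le\bar\ell:=z+\Delta/(1-\alpha)$.

On each risky path $i\ge1$, the coefficient $\alpha_i(t)$ lies in $\{\alpha_L,\alpha_H\}$, where $0\le\alpha_L<\alpha<1\le\alpha_H$. The coefficients follow independent Markov chains with transition matrix $P=(q_{hh'})_{h,h'\in\{L,H\}}$, and path $i$ starts in $H$ with probability $x_i(0)$. As in \cite[Theorem~1]{LD25}, the risky paths share these parameters but may have different initial pairs $(\ell_i(0),x_i(0))$. Let $\bar x=q_{LH}/(q_{LH}+q_{HL})$ and $a(x)=\alpha_L+x(\alpha_H-\alpha_L)$.

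\subsection{Crowdsourcing Model for Learning}
A user on a risky path reports $1$ (a hazard) with probability $p_H$ in state $H$ and $p_L<p_H$ in state $L$, and otherwise reports $0$. Reports are \emph{perfect} if $p_H=1$ and $p_L=0$. The platform sees arrivals, routes and reports. Its probability that path $i$ is in state $H$ is $x_i(t)$ before the report of slot $t$ and $x_i'(t)$ after it.

The cost of taking path $i$ is its estimated latency $L_i(t)$, with $L_0(t)=\ell_0(t)$. In the \emph{exact model}, $L_i(t)$ is the conditional mean of $\ell_i(t)$ given the platform's history. In the \emph{plug-in model}, it is computed by the recursion of \cite{LD25}:
\[
L_i(t+1)=a(x_i'(t))L_i(t)+\Delta\,\one\{\pi(t)=i\}.
\]
The two agree when the coefficients are independent over time. Our results hold in both models unless we say otherwise.

\begin{definition}[Jam-prone network]\label{def:jam}
Let $r$ be the spectral radius of $\mathrm{diag}(\alpha_L,\alpha_H)P$ in the exact model, and let $r=a(\bar x)$ in the plug-in model. Given the discount factor $\rho\in(0,1)$, the network is jam-prone if all entries of $P$ are positive and $\rho r>1$.
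\end{definition}

Here $r$ is the growth rate of the estimate of a loaded path that nobody visits. In the exact model, $r\ge q_{HH}\alpha_H$.

\section{Problem Formulations for Policies and Mechanisms}\label{sec:form}
\subsection{Socially Optimal Policy}
A policy routes each user according to the history and the platform's private coins. Define
\begin{align*}
F_i&=\E\sum_{t\ge0}\rho^t\one\{\pi(t)=i\},\\
C_{ij}&=\E\sum_{t\ge0}\rho^t\one\{\pi(t)=i\}L_j(t)\in[0,\infty].
\end{align*}
The social cost is $C=\sum_iC_{ii}$. The discounted number of users is $F=\lambda/(1-\rho)$, and $\theta=F_0/F$ is the policy's \emph{safe share}.

The minimum cost $C^*$ is attained by a deterministic policy $\pi^*$. Indeed, deterministic policies form a compact product of finite sets, $C$ is lower semicontinuous on it, and randomized policies are mixtures.

Sending everyone to path $0$ costs $S=B+D$, where
\[
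B=\frac{\lambda z}{1-\rho\alpha},\qquad D=\frac{\lambda^2\rho\Delta}{(1-\rho)(1-\rho\alpha)} .
\]
The part $B$ comes from the initial latency and $D$ from the users' traffic. Our bounds depend on
\begin{equation}\label{eq:delta}
\delta=\frac DS=\frac{\lambda\rho\Delta}{\lambda\rho\Delta+(1-\rho)z}\in(0,1].
\end{equation}

\subsection{Obedient Mechanisms}
A mechanism commits to a policy, which it uses for private recommendations, and to public constant delays $d_0,\dots,d_N\ge0$. Its total cost is $C+\sum_id_iF_i$. An \emph{information mechanism} has all delays equal to zero. Users know the parameters and the mechanism, and they minimize expected latency plus delay. We make two assumptions on their beliefs.

First, a user does not see the history or the age of the system, and assigns probability $(1-\rho)\rho^t$ to being in slot $t$. This is the stationary belief in a network that restarts with probability $1-\rho$ per slot. It differs from the belief in \cite{LD25}, which is a steady state without restarts and gives no weight to the slots that determine the discounted cost.

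Second, the initial pairs are assigned to the risky paths in a uniformly random order that only the platform sees. This reflects the symmetric treatment of risky paths by uninformed users in \cite{LD25}. It is no restriction if $N=1$ or the pairs are equal, since the platform can then shuffle the paths itself.

Following the recommendations is an equilibrium exactly when the mechanism is \emph{obedient} \cite{BM}:
\begin{equation}\label{eq:ob}
C_{ii}+d_iF_i\le C_{ij}+d_jF_i\quad\text{for all }i,j .
\end{equation}
We evaluate a mechanism at this equilibrium, and its PoA is the supremum of its total cost divided by $C^*$.

The equilibrium routing under any other message scheme also satisfies (\ref{eq:ob}), by averaging over the messages that lead to path $i$. This remains true if users know $t$. Our lower bounds therefore cover those cases.

\begin{lemma}\label{lem:safe}
Every policy satisfies $\sum_iC_{i0}=B+\theta D\le S$. The myopic policy, which always picks a smallest $L_i(t)$, is obedient without delays and costs at most $S$. Every obedient mechanism satisfies
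\begin{equation}\label{eq:nec}
C\le B+\theta D+d_0(1-\theta)F .
\end{equation}
\end{lemma}

Appendix~\ref{app:safe} proves Lemma~\ref{lem:safe}. Inequality (\ref{eq:nec}) is the congested counterpart of the all-safe comparison in \cite{LCD}.

\section{PoA Analysis of Information Mechanisms}\label{sec:poa}
SID always recommends the path chosen by $\pi^*$. If $a(\bar x)<\alpha$ and that path is the safe one, SID also reveals all estimates, and the user takes a shortest path \cite[Definition~1]{LD25}.

\begin{proposition}\label{prop:sid}
For every $\rho\in(0,1)$ and $\lambda\in(0,1]$, SID has infinite PoA on two-path networks. In the exact model, this holds even among jam-prone networks.
\end{proposition}

The proof is in Appendix~\ref{app:sid}. The first user enters an empty risky path just before its hazard clears. He saves almost nothing, but he blocks the path for his successors. The next result shows that redesigning the disclosure rule cannot restore (\ref{eq:old}).

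\begin{proposition}\label{prop:info}
Let $\lambda=1$, and fix $N$, $\rho$, $\alpha$, $\delta\in(0,1]$ and $\varepsilon>0$. There is a jam-prone network with these parameters on which every obedient information mechanism costs at least
\[
\Big(\frac1{1-\rho\alpha\delta}-\varepsilon\Big)C^* .
\]
\end{proposition}

The proof is in Appendix~\ref{app:info}. There, a risky path is cheap only while it is observed in every slot. Its users would accept it only if the safe path carried some load, but loading the safe path interrupts the observations.

For $\alpha\delta>1/2$ this lower bound exceeds (\ref{eq:old}). For $\delta=1$ and $\alpha\to1$ it reaches $1/(1-\rho)$, the lower bound that \cite{LD25} gives for unregulated routing.

\section{Jam-backed Recommendation}\label{sec:jbr}
In a jam-prone network, deviations \emph{to risky paths} can be deterred at almost no cost. With a tiny probability, the platform loads one risky path and then abandons it. Obedient users never meet the resulting jam, whereas deviating users may. The principle resembles Mirrlees' use of rare extreme penalties \cite{Mir}, but here the penalty must come from the traffic itself. The difficulty is to deter users who are sent to another risky path with the same growth rate.

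\begin{lemma}\label{lem:jam}
In a jam-prone network, for all $\varepsilon,G>0$ there are a policy $\sigma$ and a number $p\in(0,\varepsilon)$ such that $pC(\sigma)\le\varepsilon$, $\sum_{j\ge1}C_{0j}(\sigma)=\infty$ and, if $N\ge2$,
\[
p\sum_{i,j\ge1,\ i\ne j}C_{ij}(\sigma)\ge G .
\]
\end{lemma}

Appendix~\ref{app:jam} proves Lemma~\ref{lem:jam} by showing that each of a series of widely spaced hazard-free reports shrinks the long-run estimate of a path by a fixed factor. As a result, the necessary condition (\ref{eq:nec}) is almost sufficient.

\begin{proposition}\label{prop:red}
In a jam-prone network, let a policy $\pi$ with safe share $\theta$ and a number $d\ge0$ satisfy
\[
C(\pi)<B+\theta D+d(1-\theta)F .
\]
For every $\varepsilon>0$, there is an obedient mechanism with delay $d$ on path $0$, no other delay, and total cost at most $C(\pi)+d\theta F+\varepsilon$.
\end{proposition}

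The proof is in Appendix~\ref{app:red}. We now define our mechanism. It has a version without delay ($c=1$) and a version with delay ($c=1/4$).

\begin{definition}[Jam-backed recommendation (JBR)]
If $C^*\ge(1-c\delta)S$, use the myopic policy and no delay. Otherwise, let $\theta$ be the safe share of $\pi^*$. In the version with delay, post on path $0$ a delay slightly above
\begin{equation}\label{eq:d}
d^*=\frac{\max\{C^*-B-\theta D,\,0\}}{(1-\theta)F}.
\end{equation}
Then toss one secret coin. Recommend according to $\pi^*$ with probability $1-p$ and according to $\sigma$ with probability $p$, where $(\sigma,p)$ is chosen as in the proof of Proposition~\ref{prop:red}. Reveal only the recommended path.
\end{definition}

\begin{theorem}\label{thm:main}
In every jam-prone network, with any $N$, $\rho$ and $\lambda$ and with the users of Section~\ref{sec:form}, JBR is obedient and satisfies the following.
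\begin{enumerate}
\item[(a)] Without delay, and for $\delta<1$, its cost is at most $C^*/(1-\delta)$.
\item[(b)] With delay, its total cost is at most
\[
\frac{C^*}{1-\delta/4}\le\frac43\,C^* .
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} proves Theorem~\ref{thm:main}. The delay persuades the share $1-\theta$ of users who avoid the safe path, but only the share $\theta$ suffers it. The constant comes from $\theta(1-\theta)\le1/4$. The same inequality gives the static bound $4/3$ for affine latencies \cite{RT} and its refinement for limited congestion \cite{CSS}, which has the same form as (b).

\begin{proposition}\label{prop:tight}
For all $\delta\in(0,1]$ and $\varepsilon>0$, there is a jam-prone two-path network with this $\delta$ and $\lambda=1$ on which every obedient mechanism, with any constant delays, has total cost at least $\big(\frac1{1-\delta/4}-\varepsilon\big)C^*$.
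\end{proposition}

The proof is in Appendix~\ref{app:tight}. Combining Theorem~\ref{thm:main}, Proposition~\ref{prop:tight}, and Proposition~\ref{prop:info} with $\rho,\alpha\to1$ gives the exact values.

\begin{corollary}
Over all jam-prone networks with a given $\delta$, the optimal PoA is exactly $1/(1-\delta)$ for information mechanisms (infinite if $\delta=1$), and exactly $1/(1-\delta/4)$ for mechanisms with constant delays.
\end{corollary}

Bound (a) is smaller than (\ref{eq:old}) when $\delta<\rho^{1/\lambda}/2$, and bound (b) when $\delta<2\rho^{1/\lambda}$. Table~\ref{tab} evaluates the formulas at the simulation parameters of \cite[Section~V]{LD25}: $z=100$, $\Delta=1$, $\alpha_L=0$, $q_{HH}=q_{LL}=0.99$, and equal initial pairs. These networks are jam-prone in the exact model for $\alpha_H=2$, and in both models for $\alpha_H=5$.

\begin{table}[t]
\caption{Guarantees at the simulation parameters of \cite{LD25}}
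\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\rho$&$\lambda$&Stated in (\ref{eq:old})&JBR, no delay&JBR, delay\\
\hline
0.99&1&1.980&1.990&1.142\\
0.99&0.2&1.907&1.198&1.043\\
0.6&1&1.429&1.015&1.004\\
0.6&0.2&1.040&1.003&1.001\\
\hline
\end{tabular}
\end{table}

\section{Extensions Beyond Jam-prone Networks}\label{sec:ext}
In the exact model, the threshold $\rho r>1$ in Theorem~\ref{thm:main}(b) cannot be lowered.

\begin{proposition}\label{prop:sharp}
Fix $\lambda\in(0,1]$ and an integer $k\ge2$. In the exact model, there is a two-path network with positive transition probabilities, $\rho r=1-k^{-4}$, $\alpha_H=k/(k-1)$ and $a(\bar x)<\alpha$, on which every obedient mechanism, with any constant delays, has total cost at least $\lambda^2kC^*/25$.
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. In this network, early users raise the expected risky latency to a lasting plateau. The plateau is expensive, but it stays below the safe latency and so deters nobody. On two paths, a parameter-dependent guarantee is still available.

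\begin{proposition}\label{prop:two}
Every two-path network has an obedient information mechanism of cost at most
\[
\frac{3+1/(\lambda\rho)}{1-\rho\alpha}\,C^* .
\]
\end{proposition}

The proof is in Appendix~\ref{app:two}. For $\lambda=1$ and $\rho\ge1/2$, Propositions~\ref{prop:info} and~\ref{prop:two} place the optimal two-path PoA of information mechanisms between $1/(1-\rho\alpha)$ and $5/(1-\rho\alpha)$.

\section{Conclusion}
SID has no finite PoA. For jam-prone parallel networks and the Bayesian users of Section~\ref{sec:form}, the best guarantee is $1/(1-\delta)$ with information alone and $1/(1-\delta/4)\le4/3$ with one constant delay.

Like SID, our mechanism needs the optimal policy, whose computation we do not address. It also relies on risk neutrality and on the unbounded latencies allowed by (\ref{eq:dyn}). Capped latencies, distinguishable risky paths and the exact PoA for each fixed $\rho$ and $\lambda$ are left open.

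\appendices
\section{Proof of Lemma~\ref{lem:safe}}\label{app:safe}
We have $\ell_0(t)=\alpha^tz+\Delta\sum_{u<t}\alpha^{t-1-u}\one\{\pi(u)=0\}$, which is independent of $s(t)$. Hence
\[
\sum_iC_{i0}=\lambda\sum_t\rho^t\E\ell_0(t)=B+\frac{\lambda\rho\Delta F_0}{1-\rho\alpha}=B+\theta D .
\]
The myopic policy satisfies (\ref{eq:ob}) term by term, and its cost is at most $\sum_iC_{i0}$. Finally, sum (\ref{eq:ob}) with $j=0$ over $i\ge1$, drop the terms $d_iF_i\ge0$, and add $C_{00}$ to both sides. This gives (\ref{eq:nec}).

\section{Proof of Proposition~\ref{prop:sid}}\label{app:sid}
We begin with a continuity fact. Suppose that reports are perfect and that only $P$ varies, continuously in a parameter $\eta\ge0$. Then for every policy $\pi$,
\begin{equation}\label{eq:cont}
\limsup_{\eta\downarrow0}C^*\le C(\pi)\big|_{\eta=0}.
\end{equation}
To see this, follow $\pi$ for $n$ slots and use path $0$ afterwards. In both models the cost of the first $n$ slots is a polynomial in the entries of $P$. The rest costs at most $\rho^n\bar\ell/(1-\rho)$. Let $\eta\to0$ and then $n\to\infty$.

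Now take $N=1$, $\Delta=1$, perfect reports, and, for small $q>0$,
\begin{gather*}
\alpha=z=q_{HH}=q,\quad\alpha_L=0,\quad\alpha_H=2/(\rho q),\\
q_{LH}=\eta,\quad\ell_1(0)=0,\quad x_1(0)=1 .
\end{gather*}
For small $\eta>0$ we have $a(\bar x)<\alpha$. In the exact model, $\rho r\ge2$.

Consider the policy that uses path $0$ in even slots and path $1$ in odd slots until the first hazard report, and path $0$ afterwards. Let $\eta=0$. The first user of path $1$ finds it empty and reports a hazard with probability at most $q$. If he reports none, the path stays in state $L$ and all its later users pay $0$. Before a hazard report, each safe user pays at most $z+\alpha/(1-\alpha)$. This policy therefore costs $O(q)$ for fixed $\rho$. By (\ref{eq:cont}), $C^*=O(q)$ once $\eta$ is small enough.

Suppose instead that a user in slot $0$ takes path $1$, and that users arrive in slots $1$ and $2$. If the user in slot $1$ takes path $1$, he pays $1$. Otherwise $\ell_0(2)\ge1$ and $L_1(2)=q\alpha_H>1$. So any routing that sends the slot-$0$ user to path $1$ costs at least $\lambda^3\rho^2$.

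For small $q$, it follows that $\pi^*$ sends this user to path $0$. SID then reveals $L_0(0)=q>0=L_1(0)$, and he takes path $1$. The cost ratio is at least $\lambda^3\rho^2/O(q)$, which diverges as $q\to0$.

\section{Proof of Proposition~\ref{prop:info}}\label{app:info}
Choose $z$ and $\Delta$ to give the required $\delta$. Every risky path starts at a latency $K>B$. Put $\kappa=\min\{K,\Delta\}$ and choose $m>1/\rho$ with $m\kappa>\bar\ell/(1-\rho)$. Reports are perfect. In each slot, each coefficient independently equals $\alpha_H=m/\eta$ with probability $\eta$, and $\alpha_L=0$ otherwise. The two models coincide and $r=m$, so the network is jam-prone.

The estimate of an unused risky path is multiplied by $m$, and that of a used path becomes at least $\Delta$. All risky estimates thus stay at least $\kappa$. Call a use of a risky path in slot $t\ge1$ \emph{cold} if that path was not used in slot $t-1$. A cold use costs at least $m\kappa$.

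For any policy, let
\[
Z=\sum_t\rho^t\one\{\pi(t)\ne0\}\big(L_{\pi(t)}(t)-\ell_0(t)\big),
\]
and let $\tau$ be the slot of the first cold use. If $\tau<\infty$, the terms with $t\ge\tau$ sum to at least $\rho^\tau(m\kappa-\bar\ell/(1-\rho))>0$. The risky uses before $\tau$, if any, form an unbroken run from slot $0$. During this run $\ell_0(t)=\alpha^tz$, so its terms sum to at least $K-B>0$.

Hence $Z>0$ whenever a risky path is ever used, and $Z=0$ otherwise. Obedience gives $\E Z\le0$. So an obedient information mechanism almost surely uses only path $0$, and it costs $S$.

On the other hand, using path $1$ until the first hazard report and path $0$ afterwards gives
\[
C^*\le K+\frac{\rho\Delta}{1-\rho}+\eta\bar\ell\sum_tt\rho^t .
\]
As $\eta\to0$ and $K\downarrow B$, the right side tends to $B+(1-\rho\alpha)D=(1-\rho\alpha\delta)S$.

\section{Proof of Lemma~\ref{lem:jam}}\label{app:jam}
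Fix a risky path and a finite set $U\subset\{1,2,\dots\}$. Let $L^U(t)$ be the estimate of this path when it is used exactly in the slots of $U$ and all these reports are $0$. Such reports have positive probability, since $P$ is positive and $p_L<1$. We claim that $W(U)=\lim_tr^{-t}L^U(t)$ exists and is finite, that $W(\{1\})>0$, and that for a constant $\gamma<1$,
\begin{equation}\label{eq:shrink}
\lim_{n\to\infty}W(U\cup\{n\})=\gamma W(U).
\end{equation}

\subsection{The Claim in the Exact Model}
Let $M=\mathrm{diag}(\alpha_L,\alpha_H)P$ and $Q=\mathrm{diag}(1-p_L,1-p_H)$, and let $e=(1,1)^\top$. Let $b(t)$ be the row vector of conditional state probabilities. Let $m(t)$ be the row vector whose entry $h$ is the conditional mean of $\ell(t)\one\{\text{state}=h\}$, so that $L^U(t)=m(t)e$. An unused slot maps $(b,m)$ to $(bP,mM)$. A used slot with report $0$ maps $m$ to
\begin{equation}\label{eq:upd}
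\frac{mQM+\Delta\,bQP}{bQe}.
\end{equation}

The matrix $M$ has positive trace. Its discriminant $(M_{LL}-M_{HH})^2+4M_{LH}M_{HL}$ is also positive, including when $\alpha_L=0$. Its eigenvalues therefore satisfy $r>|r'|$, and
\[
r^{-n}M^n\to\Pi=\frac{M-r'I}{r-r'} .
\]
The matrix $\Pi$ is nonnegative with rank one and trace one. Write $\Pi=vu$, where $u$ is a probability row vector and $v\ge0$ is a nonzero column vector with $Mv=rv$.

After the last use, $r^{-t}m(t)v$ is constant. This constant is $W(U)$, and $r^{-t}m(t)\to W(U)u$. Since $b(1)QP$ has positive entries, $W(\{1\})>0$.

Let $w=\Pi_{HH}=u_Hv_H$. Using $r+r'=M_{LL}+M_{HH}$, we get
\[
w=\frac{r-\alpha_Lq_{LL}}{r-r'},\qquad1-w=\frac{r-\alpha_Hq_{HH}}{r-r'} .
\]
The row sums of $M$ are $\alpha_L$ and $\alpha_H$, so $r\le\alpha_H$. Also $r>1>\alpha_L$. The first numerator thus exceeds $rq_{LH}$, and the second is at most $rq_{HL}$. Hence $w>\bar x$.

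Apply (\ref{eq:upd}) in slot $n$ and multiply on the right by $r^{-n-1}v$. As $n\to\infty$, the term with $\Delta$ vanishes because $r>1$, and $b(n)\to(1-\bar x,\bar x)$. This gives (\ref{eq:shrink}) with
\[
\gamma=\frac{uQv}{(1-\bar x,\bar x)Qe}=\frac{1-p_L-w(p_H-p_L)}{1-p_L-\bar x(p_H-p_L)}<1 .
\]

\subsection{The Claim in the Plug-in Model}
Let $\beta=q_{HH}+q_{LL}-1\in(-1,1)$. An unused slot multiplies $r^{-t}L^U(t)$ by $a(x(t))/r$ and multiplies $x(t)-\bar x$ by $\beta$. The factors $a(x(t))/r$ approach $1$ geometrically and are positive for $t\ge1$. So $W(U)$ exists and $W(\{1\})>0$.

As $n\to\infty$, the posterior after a report $0$ in slot $n$ tends to some $x^-<\bar x$. Put $g=(\alpha_H-\alpha_L)(\bar x-x^-)/r>0$. The term with $\Delta$ again vanishes, and (\ref{eq:shrink}) holds with
\[
\gamma=\prod_{j\ge0}(1-g\beta^j)\le\exp\Big(-\frac g{1-\beta}\Big)<1,
\]
where all the factors are nonnegative.

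\subsection{Construction of the Policy}
If $N=1$, let $\sigma$ use path $1$ in slot $1$ and path $0$ otherwise. Its cost is finite. Since $W(\{1\})>0$ and $\rho r>1$, we have $C_{01}(\sigma)=\infty$. Any small $p$ works.

Let $N\ge2$, and let subscripts denote paths. Applying (\ref{eq:shrink}) repeatedly, choose a finite $U\subset\{2,3,\dots\}$ with
\[
G\,W_2(U)<\varepsilon\,W_1(\{1\}).
\]
Let $\mathcal E$ be the event that users arrive in all slots of $\{1\}\cup U$ and all report $0$. For large $n$, let $\sigma_n$ use path $1$ in slot $1$, path $2$ in the slots of $U$, and path $2$ in slot $n$ if $\mathcal E$ occurred. All other users take path $0$.

We have $\Pr(\mathcal E)>0$, and $C_{01}(\sigma_n)=\infty$ as before. The safe users cost at most $S$ by Lemma~\ref{lem:safe}. So, for a finite $A$ independent of $n$,
\begin{align*}
C(\sigma_n)&\le A+\lambda\Pr(\mathcal E)\rho^nL_2^U(n),\\
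C_{21}(\sigma_n)&\ge G_n:=\lambda\Pr(\mathcal E)\rho^nL_1^{\{1\}}(n)\to\infty .
\end{align*}
Put $p_n=G/G_n$. Then $p_n\to0$, $p_nC_{21}(\sigma_n)\ge G$, and
\[
\limsup_np_nC(\sigma_n)\le G\,W_2(U)/W_1(\{1\})<\varepsilon .
\]
Any sufficiently large $n$ proves the lemma.

\section{Proof of Proposition~\ref{prop:red}}\label{app:red}
Let $g=B+\theta D+d(1-\theta)F-C(\pi)>0$. Choose $0<\varepsilon_0\le\min\{1/2,\,g/2,\,\varepsilon/(1+dF)\}$. Apply Lemma~\ref{lem:jam} with $\varepsilon_0$ and $G=N(C(\pi)+1)$. Run $\sigma$ with probability $p$ and $\pi$ otherwise.

We run both policies in the platform's own numbering of the risky paths, which users see through a uniformly random permutation. The constraints (\ref{eq:ob}) then fall into three types, and constraints of the same type are identical. It suffices to check the sum over each type.

\emph{Risky to safe.} By Lemma~\ref{lem:safe}, the sum of the left sides minus the right sides is at most $-(1-p)g+pC(\sigma)\le0$.

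\emph{Safe to risky.} The left sides are finite, and the right sides sum to infinity because $p>0$.

\emph{Risky to risky.} The left sides sum to at most $(N-1)(C(\pi)+\varepsilon_0)\le G$. The right sides sum to at least $G$.

The mechanism is therefore obedient. Its total cost is at most $C(\pi)+d\theta F+pC(\sigma)+pdF\le C(\pi)+d\theta F+\varepsilon$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first note that $C^*>0$. Among any $N+2$ users, two take the same path. A path that has been used has a positive estimate at its next use, because $\alpha>0$ and $P$ is positive.

If $C^*\ge(1-c\delta)S$, both parts follow from Lemma~\ref{lem:safe}. Assume now that $C^*<(1-c\delta)S$.

\emph{Part (a).} Here $C^*<B$. Proposition~\ref{prop:red} with $\pi=\pi^*$ and $d=0$ gives cost at most $C^*+\varepsilon$. For small $\varepsilon$, this is below $C^*/(1-\delta)$.

\emph{Part (b).} Since $C^*<S$, we have $\theta<1$, so (\ref{eq:d}) is well defined. We claim that
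\begin{equation}\label{eq:strict}
\frac{C^*+d^*\theta F}{C^*}<\frac1{1-\delta/4}.
\end{equation}
This is clear if $d^*\theta=0$. Otherwise, use $B+\theta D=(1-\delta(1-\theta))S>0$ and $C^*<(1-\delta/4)S$ to obtain
\begin{align*}
\frac{C^*+d^*\theta F}{C^*}&=\frac1{1-\theta}\Big(1-\frac{\theta(B+\theta D)}{C^*}\Big)\\
&<\frac{1-\theta+\delta\big(\theta(1-\theta)-\frac14\big)}{(1-\theta)(1-\delta/4)}\le\frac1{1-\delta/4}.
\end{align*}
Proposition~\ref{prop:red} applies to $\pi^*$ with any $d>d^*$. Since (\ref{eq:strict}) is strict, taking $d-d^*$ and $\varepsilon$ small enough proves (b).

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}
We use a slow chain with a small initial hazard probability, a device from the analysis of myopic routing in \cite{LCD}. Take $N=\lambda=\Delta=1$, perfect reports, and, for $T\ge4$ and $0<\eta<1/2$,
\begin{gather*}
\rho=1-1/T,\quad\alpha=x_1(0)=1/T,\quad\alpha_L=0,\quad\alpha_H=T,\\
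q_{LH}=q_{HL}=\eta,\quad z=\rho T(1-\delta)/\delta,\\
\ell_1(0)=K:=z+3T/4 .
\end{gather*}
This network has the required $\delta$. It is jam-prone because $r\ge T/2$ in both models. Below, the constants in $O(\cdot)$ depend only on $\delta$. We have $F=T$, $B=z+O(1)$, $D=T+O(1)$ and $z+T=T/\delta+O(1)$.

\subsection{Minimum Social Cost}
Use path $1$ in slot $0$. If that user reports a hazard, use path $0$ forever. This has probability $1/T$ and contributes at most $S/T=O(1)$. Otherwise, alternate between the paths. At $\eta=0$, the later risky uses are then free, and each safe use costs at most $\alpha^tz+\alpha/(1-\alpha)$ with $t\ge1$. These costs have discounted sum $O(1)$. By (\ref{eq:cont}), we can fix $\eta>0$ such that
\[
C^*\le K+O(1)=(1-\delta/4)T/\delta+O(1).
\]

\subsection{Total Cost of an Obedient Mechanism}
Let $\tau$ be the first slot in which path $1$ is used, and let $u=\E\rho^\tau$, with $\rho^\infty=0$. For $1\le t\le\tau$, the exact estimate is $L_1(t)=K((1-\eta)T)^{t-1}\ge K$. The plug-in estimate is also at least $K$, because $x_1(t)\ge1/T$ until the first use.

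The discounted number of risky uses is $T(1-\theta)$, and that of safe uses after $\tau$ is $T(u-1+\theta)$. Put $\mu=\min\{1-\theta,\,u-1+\theta\}$. Then
\[
u\ge2\mu,\qquad\mu\le\min\{\theta,1-\theta\}\le2\theta(1-\theta).
\]
Call a slot $t\ge1$ a switch if $\pi(t)\ne\pi(t-1)$. Every switch involves a risky use in slot $t-1$ or $t$. Every switch other than $\tau$ also involves a safe use after $\tau$. So the expected discounted number of switches is at most $1+2T\mu$.

Each slot $t\ge1$ that is not a switch costs at least $1$. Slots $0$ and $\tau$ together contribute at least $z+\frac34T\rho^\tau$, also when $\tau=0$. Therefore
\begin{align}
C&\ge z+\tfrac34Tu+(T-1)-(1+2T\mu)\notag\\
&\ge z+T-T\theta(1-\theta)-2 .\label{eq:low}
\end{align}
If $1-\theta<T^{-1/2}$, this is at least $z+T-O(\sqrt T)$. Otherwise, (\ref{eq:nec}) and (\ref{eq:low}) give
\[
d_0(1-\theta)T\ge T(1-\theta)^2-O(1),
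\]
so $d_0\theta T\ge T\theta(1-\theta)-O(\sqrt T)$. In both cases, the total cost is at least $z+T-O(\sqrt T)=T/\delta-O(\sqrt T)$. Letting $T\to\infty$ proves the proposition.

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
Let $T=k^4$, $q=1-1/k$, and
\begin{gather*}
\rho=1-1/T,\quad\Delta=1,\quad z=3k,\quad\ell_1(0)=0,\quad x_1(0)=1,\\
\alpha_L=0,\quad\alpha_H=1/q,\quad q_{HH}=q,\\
p_L=0,\quad p_H=q_{LH}=1-\alpha=\eta .
\end{gather*}
Then $r=1$, and $a(\bar x)<\alpha$ for small $\eta$. Below, $o(1)$ refers to $\eta\to0$ with $k$ and $\lambda$ fixed, and it is uniform over mechanisms. In the exact model, we may compute $C_{ij}$ with $\ell_j$ in place of $L_j$.

First consider a policy that ignores reports, and let $f(t)=\one\{\pi(t)=1\}$. A use in slot $u\le t-2$ contributes $\alpha_H\Pr(\alpha_1(u+1)=\alpha_H)$ to the mean of $\ell_1(t)$, because $q\alpha_H=1$. This number lies in $[q^u,\,q^u+2\eta t]$. A use in slot $t-1$ contributes $1$. Given the arrivals and the policy's coins, the mean $\Lambda(t)$ of $\ell_1(t)$ thus satisfies
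\begin{equation}\label{eq:plateau}
\sum_{u<t}f(u)q^u\le\Lambda(t)\le1+\sum_{u<t}f(u)q^u+2\eta t^2 .
\end{equation}
In particular, $\Lambda(t)\le k+1+2\eta t^2$. Using path $0$ before slot $k^2$ and path $1$ afterwards gives
\[
C^*\le k^2(3k+k^2)+(1+ke^{-k})T+o(1)\le6T+o(1).
\]

Now take any obedient mechanism. Generate reports from independent coins of bias $\eta$, with a hazard reported when the coin succeeds in state $H$. Couple the policy with the one that treats every report as $0$. They agree through slot $t$ unless an earlier coin succeeded. That event has probability at most $\eta t$ and is independent of the coefficients.

Under both policies, $\ell_1(t)$ is at most the latency obtained by using path $1$ in every slot. That latency depends only on the coefficients and has mean at most $k+1+2\eta t^2$. Hence $F_0$, $C_{01}$ and $C_{11}$ differ by $o(1)$ between the two policies. Together with $\ell_0(t)\ge3k\alpha^t$, this yields
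\[
C_{01}\le(k+1)F_0+o(1),\qquad C_{00}\ge3kF_0-o(1).
\]

If $d_1\ge k$, the total cost is at least $C_{00}+kF_1\ge\lambda kT-o(1)$.

If $d_1<k$, then (\ref{eq:ob}) with $i=0$ and $j=1$ gives $(k-1)F_0\le o(1)$. So for each fixed $t$, the coupled policy has $f(t)=s(t)$ with probability $1-o(1)$. By (\ref{eq:plateau}) and dominated convergence,
\[
C_{11}\ge\lambda^2\sum_t\rho^t\sum_{u<t}q^u-o(1)=\frac{\lambda^2\rho T}{1-\rho q}-o(1).
\]
Since $\rho\ge1/2$ and $1-\rho q\le2/k$, the total cost in both cases is at least $\lambda^2kT/4-o(1)$. For small $\eta$, its ratio to $C^*$ is at least $\lambda^2k/25$.

\section{Proof of Proposition~\ref{prop:two}}\label{app:two}
If $\pi^*$ is obedient, use it. Otherwise it has $C_{ii}>C_{ij}$ for some $\{i,j\}=\{0,1\}$, and so
\[
C^*>C_{ij}+C_{jj}=\lambda\sum_t\rho^t\E L_j(t)\ge\lambda\rho\Delta F_j .
\]
Give weight $\rho^t$ to each pair of arrivals in slots $t-1$ and $t$. The expected total weight is $\lambda^2\rho/(1-\rho)$. Pairs with both users on path $i$ weigh at most $C^*/\Delta$. Pairs whose first user is on path $j$ weigh $\lambda\rho F_j$, and pairs whose second user is on path $j$ weigh at most $F_j$. Multiplying by $\Delta$ gives
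\begin{equation}\label{eq:D}
(1-\rho\alpha)D\le\Big(2+\frac1{\lambda\rho}\Big)C^* .
\end{equation}

Use the myopic policy, breaking ties as $\pi^*$ does until the first slot $\tau$ in which $\pi^*$ picks a strictly longer path. The two policies coincide before $\tau$, and $\pi^*$ pays at least $\ell_0(\tau)$ in slot $\tau$. A myopic user in slot $t\ge\tau$ pays at most the safe latency, which is at most
\[
\alpha^{t-\tau}\ell_0(\tau)+\Delta\sum_{u<t}\alpha^{t-1-u}s(u).
\]
Summing with discounts and taking expectations, the myopic cost is at most $C^*/(1-\rho\alpha)+D$. Combining this with (\ref{eq:D}) proves the proposition.

\end{document}
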